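# Both Marginals Matter: Rates for Empirical Optimal Transport Between Low-Dimensional Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower complexity adaptation principle says that the error of the empirical optimal transport (OT) cost is governed by the simpler marginal. We ask whether the intrinsic dimension of the other marginal has any effect, and show that for the quadratic cost it does. For supports of covering dimensions $\kappa$ and $\lambda$ in $\mathbb R^d$, the relevant exponent $\theta$ is a sum of exit probabilities of a random walk with steps $-\kappa$ and $+\lambda$. It increases strictly in both dimensions. The rate $n^{-1/\max(2,\theta)}$ is always a lower bound for the worst-case error, even on Lipschitz graphs and, up to a logarithm, for all estimators. We prove an upper bound with the same exponent when $d\le\kappa+\lambda+\gcd(\kappa,\lambda)$, and in general with $d$ replaced by $12d$. Apart from three critical triples, this decides in which dimensions the limit theorem for the cost can always be centered at the population value.

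## 1. Introduction

OT costs are often computed from samples in a space of high dimension, on the grounds that the data have low intrinsic dimension. For compactly supported probabilities $P,Q$ on $\mathbb R^d$, write
$$\mathcal T_2(P,Q)=\min_{\pi\in\Pi(P,Q)}\int\|x-y\|^2\,d\pi(x,y),$$
where $\Pi(P,Q)$ is the set of couplings. Let $P_n$ be the empirical measure of $n$ independent observations from $P$.

The survey of del Barrio, González-Sanz, Loubes and Rodríguez-Vítores [5] separates the error of $\mathcal T_2(P_n,Q)$ into two parts. The fluctuation around the mean is $O(n^{-1/2})$ in every dimension. The bias can be much larger, and it decides whether a central limit theorem (CLT) gives confidence intervals for $\mathcal T_2(P,Q)$.

To summarize the known bounds, put
$$a_n(s)=\begin{cases}n^{-1/2},&s<2,\\ n^{-1/2}\log n,&s=2,\\ n^{-1/s},&s>2.\end{cases}$$
Chizat et al. [4] bounded the mean absolute error by a multiple of $a_n(d/2)$, using Bronshtein's entropy estimate for convex functions [2]. This is sharp for $d\ge5$ [10]; see also [9]. Weed and Bach [15] showed that intrinsic dimension can replace $d$ when $P=Q$.

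The closest earlier work is the *lower complexity adaptation* (LCA) principle of Hundrieser, Staudt and Munk [8]. If one support has covering dimension $\kappa$, the error is $O(a_n(\kappa))$, whatever the other support is. If it lies in a $\mathcal C^2$ submanifold of dimension $\kappa$, the error is $O(a_n(\kappa/2))$. Entropic versions appear in [6, 14].

These bounds see only the smaller of the two intrinsic dimensions, and [5, Section 3.4] presents LCA in terms of the covering numbers of one support alone. Does the larger dimension matter?

It does. Let $P$ range over measures on three-dimensional Lipschitz graphs in $\mathbb R^6$. If $Q$ is also three-dimensional, the worst-case rate is $n^{-1/2}$ up to a logarithm. If $Q$ has dimension four, five or six, the rate is exactly
$$n^{-64/135},\qquad n^{-16/35},\qquad n^{-4/9},$$
respectively.

Section 2 defines the exponent behind these numbers and states the rates. Section 3 draws the consequences for centering constants. Section 4 states the geometric inequality on which the upper bounds rest, and Section 5 lists what remains open. All proofs are in the supplementary material.

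## 2. Rates for two low-dimensional marginals

Throughout, $\kappa,\lambda\in\{1,\dots,d\}$, $\mathbb B$ is the closed unit ball, and $\mathcal N(r,K)$ is the least number of balls of radius $r$ that cover $K$. We consider compact sets $K,L\subset\mathbb B$ with
$$\mathcal N(r,K)\le Ar^{-\kappa},\qquad \mathcal N(r,L)\le Ar^{-\lambda},\qquad 0<r\le1.\tag{1}$$
Let $\mathcal M$ be the class of pairs $(P,Q)$ whose supports $K,L$ satisfy (1), and set
$$R_n=\sup_{(P,Q)\in\mathcal M}\mathbb E\,|\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q)|.$$
Constants implied by $\lesssim$ depend only on $d$ and $A$.

### 2.1. The exponent

Consider the random walk on $\mathbb Z$ whose steps are $-\kappa$ and $+\lambda$, each with probability $1/2$. Let $t_j$ be the probability that, started at $j$, it leaves $\{1,\dots,d\}$ through the top. Thus
$$t_j=0\ \ (j\le0),\qquad t_j=1\ \ (j>d),\qquad 2t_j=t_{j-\kappa}+t_{j+\lambda}\ \ (1\le j\le d).\tag{2}$$
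We define
$$\theta(\kappa,\lambda,d)=t_{d-\kappa+1}+\dots+t_d .$$

**Lemma 2.1.** *The exponent $\theta$ is symmetric in $(\kappa,\lambda)$, strictly increasing in each of them, and smaller than $\min(\kappa,\lambda)$. Moreover:*

1. *If $\kappa=\lambda$, then $\kappa^2/(d+\kappa)\le\kappa-\theta\le\kappa^2/d$.*
2. *If $\kappa<\lambda$ and $z\in(0,1)$ solves $z^{-\kappa}+z^\lambda=2$, then $(1-z)z^{d+\kappa}\le\kappa-\theta\le\kappa z^{d-\kappa+1}$.*

Solving (2) gives the following values of $\theta(3,\lambda,d)$.

| | $\lambda=3$ | $\lambda=4$ | $\lambda=5$ | $\lambda=6$ | $\lambda=7$ |
|---|---|---|---|---|---|
| $d=4$ | $5/3$ | $7/4$ | | | |
| $d=5$ | $11/6$ | $31/16$ | $2$ | | |
| $d=6$ | $2$ | $135/64$ | $35/16$ | $9/4$ | |
| $d=7$ | $25/12$ | $282/127$ | $295/128$ | $33/14$ | $19/8$ |

### 2.2. Upper and lower bounds

**Theorem 2.2.**

1. *If*
$$d\le\kappa+\lambda+\gcd(\kappa,\lambda),\tag{3}$$
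*then $R_n\lesssim a_n(\theta(\kappa,\lambda,d))$.*
2. *For all $\kappa,\lambda,d$, we have $R_n\lesssim a_n(\theta(\kappa,\lambda,12d))$.*

**Theorem 2.3.** *Let $\theta=\theta(\kappa,\lambda,d)$, and let $A$ exceed a constant depending only on $d$. The following hold for all $\kappa,\lambda,d$, and remain true if $P$ and $Q$ are required to lie on Lipschitz graphs of dimensions $\kappa$ and $\lambda$.*

1. $R_n\gtrsim n^{-1/\max(2,\theta)}$.
2. *If $\theta>2$ and $n$ is large, every estimator $\widehat{\mathcal T}$ based on the sample and on $Q$ satisfies*
$$\sup_{(P,Q)\in\mathcal M}\mathbb E\,|\widehat{\mathcal T}-\mathcal T_2(P,Q)|\gtrsim(n\log n)^{-1/\theta}.$$
3. *There are a single pair $(P,Q)\in\mathcal M$, a bounded function $F$ and $c>0$ such that, almost surely, for all $n\ge2$,*
$$\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q)\ge\int F\,d(P_n-P)+c\,n^{-1/\theta}(\log n)^{-6}.$$

Under (3), therefore, $R_n\asymp n^{-1/\max(2,\theta)}$ whenever $\theta\ne2$. Condition (3) covers every entry of the table. For equal dimensions it reads $d\le3\kappa$.

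### 2.3. The role of the ambient dimension

Outside (3) we do not determine the exact exponent. We only place it between $\theta(\kappa,\lambda,d)$ and $\theta(\kappa,\lambda,12d)$.

By Lemma 2.1, this still separates two regimes. Fix $3\le\kappa\le\lambda$ and let $d\to\infty$. The rate always approaches the LCA bound $n^{-1/\kappa}$. If $\lambda=\kappa$, the gap between $\kappa$ and the true exponent is of order $\kappa^2/d$. If $\lambda>\kappa$, even by one, the gap is exponentially small in $d$.

## 3. Centering constants

The passage from parametric to nonparametric rates takes place inside the range (3), so it can be located exactly.

**Theorem 3.1.** *Put $k=\min(\kappa,\lambda)$ and $l=\max(\kappa,\lambda)$.*

1. *Suppose that $k\le2$, or that $k=3$ and $d\le4$, or that $(k,l,d)$ is $(3,3,5)$ or $(3,4,5)$. Then, for every $(P,Q)\in\mathcal M$,*
$$\sqrt n\,\big(\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q)\big)\underset{w}{\to}\max_f\mathbb G_P(f).$$
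*Here $\mathbb G_P$ is the $P$-Brownian bridge and $f$ ranges over the $c$-concave OT potentials. The limit is Gaussian if the potential is unique up to a constant.*
2. *If $(k,l,d)$ is $(3,5,5)$, $(3,3,6)$ or $(4,4,4)$, then $n^{-1/2}\lesssim R_n\lesssim n^{-1/2}\log n$ for large $A$.*
3. *In all other cases there are compactly supported $P,Q$ on Lipschitz graphs of dimensions $\kappa,\lambda$ for which $\sqrt n\,(\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q))\to\infty$ in probability.*

The form of the limit, and its derivation from a Donsker property, are those of [7]. Our contribution to part 1 is that property.

**Remark 3.2.** In [5, Theorem 3.3] the rate $n^{-1/2}$ is stated for $\kappa\le3$ under a covering bound on one support. Part 3 shows that the smoothness hypothesis of [8, Theorem 3.8] cannot be omitted from that statement, even if both supports satisfy the covering bound.

## 4. Separated families

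Call pairs $(x_i,y_i)$, $1\le i\le N$, **$\varepsilon$-separated** if there are numbers $\psi_i$ with
$$\psi_{i'}\ge\psi_i+\langle y_i,x_{i'}-x_i\rangle+\varepsilon\qquad(i\ne i').\tag{4}$$
This is cyclical monotonicity with a margin. It is symmetric in $x$ and $y$: replace $\psi_i$ by $\langle x_i,y_i\rangle-\psi_i$.

**Theorem 4.1.** *Let $K,L$ satisfy (1) and let $0<\varepsilon<1$. The size $N$ of an $\varepsilon$-separated family in $K\times L$ satisfies:*

1. *$N\le C_dA^2\varepsilon^{-\theta(\kappa,\lambda,d)}$ if (3) holds;*
2. *$N\le C_dA^2\varepsilon^{-\theta(\kappa,\lambda,12d)}$ in all cases.*

The proof thickens each pair into a product of two mutually polar ellipsoids while preserving strict monotonicity. Minty's map [11], $(x,y)\mapsto x/r+y/r'$, then sends these products to disjoint sets, which gives a volume bound for each pair of scales $(r,r')$. The random walk supplies $d$ pairs of scales, at least one of which is efficient whatever the shape of the ellipsoids.

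Pairing a cell with its polar is a familiar device in polytope approximation [1]. The difficulty here is that the ellipsoids must stay near $K$ and near $L$ at the same time, although $y_i$ may be far from the center of its cell. Lemma A.3 deals with this under (3). Part 2 instead tracks how the cell becomes thinner across scales.

## 5. Open problems

Our ellipsoids are slightly displaced from $(x_i,y_i)$. Condition (3) is what makes the displacement harmless at all $d$ pairs of scales.

**Problem 1.** Does part 1 of Theorem 4.1 hold without (3)?

At the three critical triples our bounds differ by a logarithm.

**Problem 2.** What is the exact order of $R_n$ for two three-dimensional supports in $\mathbb R^6$?

We also use that the slopes of the convex potentials lie in $L$, which is special to the quadratic cost.

**Problem 3.** What replaces $\theta(\kappa,\lambda,d)$ for the cost $\|x-y\|^p$, $p>2$, when $\kappa,\lambda<d$?

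## References

1. R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms 18 (2022).
2. E. M. Bronshtein, *ε-entropy of convex sets and functions*, Siberian Math. J. 17 (1976).
3. J. Cárcamo, A. Cuevas and L.-A. Rodríguez, *Directional differentiability for supremum-type functionals: statistical applications*, Bernoulli 26 (2020).
4. L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré, *Faster Wasserstein distance estimation with the Sinkhorn divergence*, NeurIPS (2020).
5. E. del Barrio, A. González-Sanz, J.-M. Loubes and D. Rodríguez-Vítores, *Distributional limit theory for optimal transport*, arXiv preprint (2025).
6. M. Groppe and S. Hundrieser, *Lower complexity adaptation for empirical entropic optimal transport*, J. Mach. Learn. Res. 25 (2024).
7. S. Hundrieser, M. Klatt, A. Munk and T. Staudt, *A unifying approach to distributional limits for empirical optimal transport*, Bernoulli 30 (2024).
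8. S. Hundrieser, T. Staudt and A. Munk, *Empirical optimal transport between different measures adapts to lower complexity*, Ann. Inst. H. Poincaré Probab. Statist. 60 (2024).
9. K. Kato and B. Wang, *Minimax rates for estimating optimal transport distances with vanishing separation*, arXiv:2611.37713.
10. T. Manole and J. Niles-Weed, *Sharp convergence rates for empirical optimal transport with smooth costs*, Ann. Appl. Probab. 34 (2024).
11. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962).
12. J. Niles-Weed and P. Rigollet, *Estimation of Wasserstein distances in the spiked transport model*, Bernoulli 28 (2022); numbering as in arXiv:1909.07513.
13. M. Rudelson and R. Vershynin, *Combinatorics of random processes and sections of convex bodies*, Ann. of Math. 164 (2006).
14. A. J. Stromme, *Minimum intrinsic dimension scaling for entropic optimal transport*, arXiv preprint (2023).
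15. J. Weed and F. Bach, *Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance*, Bernoulli 25 (2019).

## Supplementary Material

Here $c,C$ denote positive constants depending only on $d$, and $E^\circ$ is the polar of $E$. For $1\le j\le d$ put
$$b_j=t_j-t_{j-\kappa}=t_{j+\lambda}-t_j,\qquad I_j=[t_{j-\kappa},t_{j+\lambda}],$$
$$h_j(s)=(b_j-|s-t_j|)_+,\qquad H_j=\sum_{k=1}^dh_j(t_k).$$
Thus $h_j(s)$ is the distance from $s$ to the complement of $I_j$.

**Lemma A.1.**

1. *The sequence $t$ is nondecreasing. For $1\le j\le d$ we have $0<t_j<1$ and $0<b_j\le\frac12$. Also $\sum_jb_j=\theta$.*
2. $H_j=\theta-\kappa t_{j-\kappa}-\lambda(1-t_{j+\lambda})$.
3. *There are $w_j\ge0$ with $\sum_jw_jh_j\le1$ on $\mathbb R$ and $\sum_jw_jH_j=d$.*
4. *Under (3), the point $t_{\lambda+1}$ belongs to every $I_j$.*
5. *If $\kappa\le\lambda$, then $b_{j'}\le2b_j$ for $j\le j'$.*

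*Proof.* (1) Monotonicity follows by running two walks with the same steps. Both exits have positive probability, so $0<t_j<1$. Since $I_j\subset[0,1]$, we have $b_j\le\frac12$. If $b_j=0$ and $j>1$, then $t$ is constant on $\{j-\kappa,\dots,j+\lambda\}$, so $b_{j-1}=t_{j-1+\lambda}-t_{j-1}=0$. Iterating contradicts $b_1=t_1>0$. The sum of the $b_j$ telescopes.

(2) Set
$$\Theta_j=\sum_{j-\kappa<k\le j}t_k+\sum_{j<k\le j+\lambda}(1-t_k).$$
By (2), $\Theta_j=\Theta_{j-1}$ for $1\le j\le d$. Hence $\Theta_j=\Theta_d=\theta$ for $0\le j\le d$. Since $h_j(0)=h_j(1)=0$,
$$H_j=\sum_{j-\kappa<k\le j}(t_k-t_{j-\kappa})+\sum_{j<k\le j+\lambda}(t_{j+\lambda}-t_k),$$
which is the stated expression.

(3) We have $h_j(s)=\frac12|t_{j-\kappa}-s|+\frac12|t_{j+\lambda}-s|-|t_j-s|$. Let $G_i(j)$ be the expected number of visits to $j$ before exit, starting from $i$. For $s\in[0,1]$, optional stopping gives
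$$\sum_jG_i(j)h_j(s)=t_i(1-s)+(1-t_i)s-|t_i-s|=2\min\{t_i(1-s),(1-t_i)s\}.$$
Take
$$w_j=\frac{G_1(j)}{2t_1}+\frac{G_d(j)}{2(1-t_d)}.$$
Then $\sum_jw_jh_j(s)\le(1-s)+s$, with equality on $[t_1,t_d]$. The sum vanishes outside $[0,1]$. Adding its values at $t_1,\dots,t_d$ gives $\sum_jw_jH_j=d$.

(4) We need $t_{d-\kappa}\le t_{\lambda+1}$. This follows from monotonicity unless $d-\kappa=\lambda+i$ with $1<i\le g=\gcd(\kappa,\lambda)$. In that case, walks started at $\lambda+1$ and $\lambda+i$ with the same steps occupy positions $1+gq$ and $i+gq$. Each is at most $0$ exactly when $q<0$, and exceeds $d$ exactly when $gq>\kappa+\lambda$. So their exit probabilities agree.

(5) We have $b_{j+\kappa}=t_{j+\kappa}-t_j\le b_j$ when $j+\kappa\le d$. For $0\le i<\kappa$ we have $b_{j+i}\le t_{j+\lambda}-t_{j-\kappa}=2b_j$. Combine the two. ∎

*Proof of Lemma 2.1.* The identity $\Theta_0=\theta$ and the reflection $j\mapsto d+1-j$ give symmetry. Since $t_j<1$, we have $\theta<\kappa$, and hence also $\theta<\lambda$.

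Let $t'$ correspond to $\lambda+1\le d$. Coupling gives $t'\ge t$. At $j=d-\lambda$,
$$2t'_j=t'_{j-\kappa}+1>t_{j-\kappa}+t_d=2t_j.$$
By (2), strict inequality propagates to $j+\kappa,j+2\kappa,\dots$, and so reaches a term of $\theta$.

If $\kappa=\lambda$, the walk is simple on each residue class modulo $\kappa$. If these classes have $m_1,\dots,m_\kappa$ elements in $\{1,\dots,d\}$, then $\kappa-\theta=\sum_i(m_i+1)^{-1}$. Part 1 follows from convexity and from $m_i+1>d/\kappa$.

If $\kappa<\lambda$, then $z$ raised to the position of the walk is a martingale. Optional stopping gives
$$1-t_j\le z^j\le(1-t_j)z^{-\kappa}+z^{d+1}.$$
Part 2 follows because $\kappa-\theta=\sum_{d-\kappa<j\le d}(1-t_j)$. ∎

We now fix an $\varepsilon$-separated family in $\mathbb B\times\mathbb B$. Put $\phi_i(y)=\langle x_i,y\rangle-\psi_i$, so that (4) reads $\phi_i(y_i)\ge\phi_{i'}(y_i)+\varepsilon$. The translated Laguerre cell
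$$V_i=\{v:\ \phi_i(y_i+v)\ge\phi_{i'}(y_i+v)\text{ for all }i'\}$$
is closed and convex, and contains $\frac\varepsilon2\mathbb B$.

**Lemma A.2.** *Let $i\ne i'$, $y\in y_i+\frac12V_i$ and $y'\in y_{i'}+\frac12V_{i'}$. Put $\omega=\langle x_i-x_{i'},y-y'\rangle$. Then $\omega\ge\varepsilon$ and $y'-y_i\in\frac{2\omega}{\varepsilon}V_i$.*

*Proof.* At $y$, the function $\phi_i$ exceeds all the others by at least $\varepsilon/2$. The same holds for $\phi_{i'}$ at $y'$. Hence
$$\omega=(\phi_i-\phi_{i'})(y)+(\phi_{i'}-\phi_i)(y')\ge\varepsilon.$$
For $i''\ne i$ we also have $(\phi_i-\phi_{i''})(y')\ge(\phi_i-\phi_{i'})(y')\ge-\omega$. With $\tau=\varepsilon/(2\omega)\le\frac12$, this gives
$$(\phi_i-\phi_{i''})\big(y_i+\tau(y'-y_i)\big)\ge(1-\tau)\varepsilon-\tau\omega\ge0.\qquad∎$$

**Lemma A.3.** *There is $\Lambda=\Lambda(d)\ge1$ with the following property. Let $V$ be a convex body containing $0$, and let $R>0$. Then there are vectors $\bar u,\bar v$ and an ellipsoid $E$ centered at $0$ such that $\|\bar v\|\le R$, $\|\bar u\|\le\Lambda/R$, $\bar v+E\subset V$, and, for all $u\in\bar u+E^\circ$,*
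$$\langle u,v\rangle\le\Lambda\quad(v\in V),\qquad\langle u,v\rangle\ge-\Lambda\quad(v\in\bar v+E).$$

*Proof.* By scaling, take $R=1$. Among simplices $\Sigma$ with vertices $q_0,\dots,q_d\in V$, maximize
$$\operatorname{vol}(\Sigma)\,e^{-\|S\|^2/2},\qquad S=q_0+\dots+q_d.$$
Let $\beta_k(v)=\beta_k(0)+\langle\xi_k,v\rangle$ be the barycentric coordinates of a maximizer.

Moving $q_k$ to $q_k+\tau(v-q_k)$ multiplies the volume by $1+\tau(\beta_k(v)-1)$ for small $\tau>0$. Optimality therefore gives
$$\beta_k(v)\le1+\langle S,v-q_k\rangle\qquad(v\in V).\tag{5}$$
Summing over $k$ at $v=0$ yields $\|S\|^2\le d$. Taking $v$ to be a vertex shows that the numbers $\langle S,q_k\rangle$ differ from one another by at most $1$. Their mean is $\|S\|^2/(d+1)\in[0,1]$, so they lie in $[-1,2]$.

Thus (5) gives $\beta_k(v)\le2+\langle S,v\rangle$ on $V$. In particular $\beta_k(0)\le2$, and so $\beta_k(0)\ge1-2d$. It follows that
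$$\langle\xi_k-S,v\rangle\le2d+1\ \text{ on }V,\qquad\langle\xi_k-S,v\rangle\ge-4\ \text{ on }\Sigma.$$

Let $\bar v=S/(d+1)$, the centroid of $\Sigma$. By affine equivalence with a regular simplex, there is a centered ellipsoid $E$ with $E\subset\Sigma-\bar v\subset dE$. Since $(\Sigma-\bar v)^\circ=-(d+1)\operatorname{conv}\{\xi_k\}$ and $E^\circ$ is symmetric, we have $E^\circ\subset d(d+1)\operatorname{conv}\{\xi_k\}$. Take $\bar u=-d(d+1)S$. Then $\bar u+E^\circ\subset d(d+1)\operatorname{conv}\{\xi_k-S\}$, and the claims follow. ∎

*Proof of Theorem 4.1, part 1.* Let $p=t_{\lambda+1}$. Apply Lemma A.3 to $V_i\cap4\mathbb B$ with $R=\varepsilon^{1-p}$, and set
$$X_i=x_i+\frac{\varepsilon}{6\Lambda}(\bar u_i+E_i^\circ),\qquad Y_i=y_i+\frac12(\bar v_i+E_i).$$

Take $(x,y)\in X_i\times Y_i$ and $(x',y')\in X_{i'}\times Y_{i'}$ with $i\ne i'$. Since $\|y'-y_i\|\le4$, Lemma A.2 gives $y'-y_i\in\frac{2\omega}\varepsilon(V_i\cap4\mathbb B)$. Writing $y'-y=(y'-y_i)-(y-y_i)$, we obtain
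$$\langle x-x_i,y'-y\rangle\le\frac\varepsilon{6\Lambda}\Big(\frac{2\omega}\varepsilon\Lambda+\frac\Lambda2\Big)\le\frac{5\omega}{12}.$$
The same bound holds with the two indices exchanged. Therefore
$$\langle x-x',y-y'\rangle\ge\omega/6>0.\tag{6}$$

Fix $j$, and put $r=\varepsilon^{t_{j-\kappa}}$ and $r'=\varepsilon^{1-t_{j+\lambda}}$. By (6), the sets $Z_i=X_i/r+Y_i/r'$ are pairwise disjoint. By Lemma A.1(4), $R\le r'$ and $\varepsilon/R\le r$. Hence the center of $Z_i$ is within distance $1$ of $x_i/r+y_i/r'$.

Write the semi-axes of $E_i$ as $\varepsilon^{1-s_{ik}}$, with $s_{ik}\in\mathbb R$. Those of $\varepsilon E_i^\circ$ are then $\varepsilon^{s_{ik}}$, in the same directions. In the $k$-th direction, $Z_i$ contains a segment through its center of half-length
$$c\max\{\varepsilon^{s_{ik}-t_{j-\kappa}},\varepsilon^{t_{j+\lambda}-s_{ik}}\}\ge c\,\varepsilon^{h_j(s_{ik})}.$$
Since $h_j\ge0$, the part of $Z_i$ within distance $2$ of $K/r+L/r'$ has volume at least $c\,\varepsilon^{\sum_kh_j(s_{ik})}$. That neighborhood has volume at most $C\mathcal N(r,K)\mathcal N(r',L)$. By (1) and Lemma A.1(2),
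$$\sum_i\varepsilon^{\sum_kh_j(s_{ik})}\le CA^2\varepsilon^{H_j-\theta}.\tag{7}$$

For each $i$, Lemma A.1(3) gives
$$\sum_jw_j\sum_kh_j(s_{ik})\le d=\sum_jw_jH_j.$$
So some $j$ satisfies $\sum_kh_j(s_{ik})\le H_j$. By (7), each $j$ serves at most $CA^2\varepsilon^{-\theta}$ indices $i$. ∎

For part 2 we measure the thinness of a cell at each scale. For a convex body $W\ni0$ let
$$\delta_k(W)=\min_{\dim F=k-1}\ \max_{v\in W}\operatorname{dist}(v,F),$$
the minimum being over linear subspaces. John's theorem gives a centered ellipsoid $E$, a translate of which lies in $W$, with $W\subset2dE$. Its semi-axes $\alpha_1\ge\dots\ge\alpha_d$ satisfy $\alpha_k\le\delta_k(W)\le2d\alpha_k$.

Put $W_i(\rho)=(\rho^{-1}V_i)\cap\mathbb B$, which shrinks as $\rho$ grows. Define $\ell_{ik}(s)$ by
$$\delta_k\big(W_i(\varepsilon^{1-s})\big)=\varepsilon^{\ell_{ik}(s)}.$$
Then $\ell_{ik}(s)\ge0$ is nondecreasing in $s$ and in $k$.

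**Lemma A.4.** *Let $0\le a<b\le1$, $r=\varepsilon^a$ and $r'=\varepsilon^{1-b}$. Set*
$$g_i[a,b]=\sum_{k:\ \ell_{ik}(b)\le b-a}\big(\ell_{ik}(b)-\ell_{ik}(a)\big).$$
*Then $\sum_i\varepsilon^{g_i[a,b]}\le C\mathcal N(r,K)\mathcal N(r',L)$.*

*Proof.* It suffices to bound the sum by $C$ when all $x_i$ lie in one ball of radius $r$ and all $y_i$ in one ball of radius $r'$. We may also assume that the number $m$ of terms in $g_i$ does not depend on $i$.

Let $F_i$ be the span of the $m$ longest axes of the John ellipsoid of $W_i(r')$. Put
$$X_i=x_i+\frac r{15d}(\mathbb B\cap F_i^\perp),\qquad Y_i=y_i+\frac12(V_i\cap r'\mathbb B).$$
The remaining semi-axes are at most $\varepsilon^{b-a}=\varepsilon/(rr')$. Hence
$$|\langle x-x_i,v\rangle|\le2\varepsilon/15\qquad(x\in X_i,\ v\in V_i\cap r'\mathbb B).$$
Let $y\in Y_i$ and $y'\in Y_{i'}$ with $i'\ne i$. Lemma A.2 and $\|y'-y_i\|\le3r'$ give $y'-y_i\in\frac{3\omega}\varepsilon(V_i\cap r'\mathbb B)$. Thus $\langle x-x_i,y'-y\rangle\le7\omega/15$. As in (6), $\langle x-x',y-y'\rangle>0$ between different products $X_i\times Y_i$.

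Write $\pi_F$ for the orthogonal projection onto $F$. By the Cauchy–Binet formula, for each $i$ there is a coordinate subspace $F$ of dimension $m$ such that $\pi_F|_{F_i}$ has Jacobian at least $2^{-d/2}$. The map $\pi_{F^\perp}|_{F_i^\perp}$ has the same Jacobian, because complementary minors of an orthogonal matrix agree in absolute value. Splitting the family once more, we may assume that $F$ does not depend on $i$.

The sets $Z_i=\pi_{F^\perp}X_i+\pi_FY_i$ are disjoint, since a common point would give $\langle x-x',y-y'\rangle=0$. Their volumes satisfy
$$\operatorname{vol}(Z_i)\ge c\,r^{d-m}r'^m\varepsilon^{\sum_{k\le m}\ell_{ik}(b)}.$$

Choose $i_0$ maximizing $\sum_{k\le m}\ell_{ik}(a)$. Here $\omega\le6rr'$, so Lemma A.2 shows that every $Y_i$ with $i\ne i_0$ lies in $y_{i_0}+12r'W_{i_0}(\varepsilon/r)$. So does $Y_{i_0}$, because $\varepsilon/r\le r'$. Therefore
$$\operatorname{vol}\Big(\bigcup_iZ_i\Big)\le Cr^{d-m}r'^m\varepsilon^{\sum_{k\le m}\ell_{i_0k}(a)}.$$
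Comparing the two volume bounds and using the choice of $i_0$ proves the claim. ∎

*Proof of Theorem 4.1, part 2.* By symmetry, assume $\kappa\le\lambda$. In this proof $t_j,b_j,I_j,h_j,H_j,w_j$ and $\theta$ refer to the triple $(\kappa,\lambda,12d)$.

Let $\ell:[0,1]\to[0,\infty)$ be nondecreasing, and let $\mathcal J=\{j:\ell(t_{j+\lambda})\le2b_j\}$. We claim that
$$\sum_{j\in\mathcal J}w_j\big(\ell(t_{j+\lambda})-\ell(t_{j-\kappa})\big)\le12.\tag{8}$$
We may assume that $\mathcal J\ne\emptyset$ and, by interpolating at the points $t_k$, that $\ell$ is piecewise linear.

Put $j^*=\max\mathcal J$ and $\beta=b_{j^*}$. By Lemma A.1(5), each $I_j$ with $j\in\mathcal J$ has length at least $\beta$. For $s$ in such an interval,
$$h_j(s-\beta/2)+h_j(s)+h_j(s+\beta/2)\ge\beta/2.$$
Indeed, if $h_j(s)<\beta/2$, moving by $\beta/2$ away from the nearer endpoint gives a value at least $\beta/2-h_j(s)$.

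Lemma A.1(3) now yields $\sum_{j\in\mathcal J}w_j\mathbf 1_{I_j}\le6/\beta$. Integrate this against $d\ell$ over $[0,t_{j^*+\lambda}]$, where $d\ell$ has mass at most $2\beta$. This proves (8).

Apply (8) to $\ell_{i1},\dots,\ell_{id}$ and add:
$$\sum_jw_j\,g_i[t_{j-\kappa},t_{j+\lambda}]\le12d=\sum_jw_jH_j.$$
So for each $i$ some $j$ has $g_i[t_{j-\kappa},t_{j+\lambda}]\le H_j$. By Lemmas A.4 and A.1(2), each $j$ serves at most $CA^2\varepsilon^{-\theta}$ indices. ∎

*Proof of Theorem 2.2.* Let $\vartheta$ be the exponent in the relevant part of Theorem 4.1. Let $\mathcal F$ consist of the restrictions to $K$ of the functions
$$\psi(x)=\max_{y\in L}\{\langle x,y\rangle-g(y)\},\qquad g\in\mathcal C(L),\quad\psi(0)=0.$$
They are $1$-Lipschitz and bounded by $1$. Kantorovich duality gives
$$|\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q)|\le\Big|\int\|x\|^2d(P_n-P)\Big|+2\sup_{\psi\in\mathcal F}\Big|\int\psi\,d(P_n-P)\Big|.\tag{9}$$

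A set $\{x_1,\dots,x_N\}$ is *$s$-shattered* by $\mathcal F$ if there are levels $\psi_i$ with the following property. For every subset, some $\psi\in\mathcal F$ satisfies $\psi(x_i)\ge\psi_i+s$ on that subset and $\psi(x_i)\le\psi_i$ off it. Let $v(\mathcal F,s)$ be the largest such $N$.

Use the subset $\{x_i\}$, and let $y_i\in L$ attain the maximum defining $\psi(x_i)$. For $i'\ne i$,
$$\psi_{i'}\ge\psi(x_{i'})\ge\psi(x_i)+\langle y_i,x_{i'}-x_i\rangle\ge\psi_i+s+\langle y_i,x_{i'}-x_i\rangle.$$
This is (4). Since $v(\mathcal F,s)=0$ for $s>2$, Theorem 4.1 gives $v(\mathcal F,s)\le Ms^{-\vartheta}$ for all $s>0$, with $M=CA^2$.

Let $D(\mathcal F,s)$ be the supremum, over finitely supported probabilities $\mu$, of the logarithm of the $s$-packing number of $\mathcal F$ in $L_2(\mu)$. By [13, Theorem 1.3], any class $\mathcal G$ with $v(\mathcal G,as)\le\frac12v(\mathcal G,s)$ for some $a>1$ and all $s$ satisfies $D(\mathcal G,s)\le C_av(\mathcal G,cs)$.

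To meet this hypothesis, extend each member of $\mathcal F$ to $K\sqcup\mathbb N$ in all ways with $0\le\psi(k)\le(M/k)^{1/\vartheta}$. The enlarged class has shattering dimension between $\lfloor Ms^{-\vartheta}\rfloor$ and twice that number, so $a=4^{1/\vartheta}$ works. Hence $D(\mathcal F,s)\lesssim s^{-\vartheta}$.

Symmetrization and Dudley's entropy integral bound the expectation of (9) by a multiple of
$$\inf_{0<\delta<1}\Big(\delta+n^{-1/2}\int_\delta^2s^{-\vartheta/2}ds\Big)\lesssim a_n(\vartheta).\qquad∎$$

*Proof of Theorem 2.3.* For $0<\varepsilon<1$ let $M_k=\lceil\varepsilon^{-b_k}/(2d)\rceil$ and $\Gamma=\prod_{k=1}^d\{0,\dots,M_k-1\}$. By Lemma A.1(1),
$$(2d)^{-d}\varepsilon^{-\theta}\le|\Gamma|\le\varepsilon^{-\theta}.$$
For $m\in\Gamma$ define
$$x(m)=(\varepsilon^{t_k}m_k)_{k\le d},\qquad y(m)=(\varepsilon^{1-t_k}m_k)_{k\le d}.$$
The $k$-th coordinate of $x$ lies in $[0,\varepsilon^{t_{k-\kappa}}/(2d)]$, and that of $y$ in $[0,\varepsilon^{1-t_{k+\lambda}}/(2d)]$.

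Let $\Pi_\kappa:\mathbb R^d\to\mathbb R^\kappa$ add the coordinates in each residue class modulo $\kappa$, and let $z=x(m)-x(m')$. In each class, the first nonzero coordinate $z_k$ has modulus at least $\varepsilon^{t_k}$. The later ones have total modulus at most $\varepsilon^{t_k}/2$. Hence $\|z\|\le C\|\Pi_\kappa z\|$.

By Kirszbraun's theorem, $x(\Gamma)$ lies on a $C$-Lipschitz graph over the $\kappa$-dimensional space $(\ker\Pi_\kappa)^\perp$. The same argument applies to $y(\Gamma)$, using $\Pi_\lambda$ and the last nonzero coordinate of each class. In particular, (1) holds with $A=C$.

Since $\langle x(m),y(m')\rangle=\varepsilon\langle m,m'\rangle$,
$$\|x(m)-y(m')\|^2=f(m)+g(m')+\varepsilon\|m-m'\|^2,\tag{10}$$
where $f(m)=\|x(m)\|^2-\varepsilon\|m\|^2$ and $g(m)=\|y(m)\|^2-\varepsilon\|m\|^2$. Both are bounded by $1$ in modulus.

*Part 1.* Choose $\varepsilon\asymp n^{-1/\theta}$ with $|\Gamma|\ge2n$. Let $P$ and $Q$ be uniform on $x(\Gamma)$ and $y(\Gamma)$. By (10), the diagonal coupling is optimal. The sample misses at least half of $\Gamma$, so, viewing $f$ as a function on $x(\Gamma)$,
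$$\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q)\ge\int f\,d(P_n-P)+\varepsilon/2.$$
Take expectations. The bound $R_n\gtrsim n^{-1/2}$ follows from a two-point $P$ and a Dirac $Q$.

*Part 2.* We follow the random relabeling argument of Niles-Weed and Rigollet. Fix $\delta\in(0,1/10]$, let $N=\lceil C_0\delta^{-1}n\log n\rceil$, and let $u$ be uniform on $\{1,\dots,N\}$. We use their testing bound [12, Proposition 10], valid for a universal $C_0$ and large $n$. Among laws $q$ with $\chi^2(q,u)\le9$, no test based on $n$ observations separates $d_{TV}(q,u)\le\delta$ from $d_{TV}(q,u)\ge1/4$ with both error probabilities at most $1/5$.

Choose $\varepsilon\asymp N^{-1/\theta}$ with $N\le|\Gamma|\le CN$, and identify $u$ with the uniform law on a fixed $N$-point set $\Gamma'\subset\Gamma$. Let $q^\sigma$ be the image of $q$ under a uniformly random bijection onto $\Gamma'$. Let $P^\sigma$ and $Q$ be the images of $q^\sigma$ and $u$ under $x$ and $y$. By (10),
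$$\mathcal T_2(P^\sigma,Q)=\tau_0+\int f\,d(q^\sigma-u)+\varepsilon\,\mathcal T_2(q^\sigma,u),$$
where $\tau_0=\int(f+g)\,du$ is known. The variance formula for random permutations gives, for every function $\phi$ on $\Gamma'$,
$$\mathbb E\Big(\int\phi\,d(q^\sigma-u)\Big)^2\le18N^{-2}\sum_{\Gamma'}\phi^2.\tag{11}$$
So the linear term is $O_P(N^{-1/2})=o_P(\varepsilon)$, uniformly in $q$. If $d_{TV}(q,u)\ge1/4$, then $\mathcal T_2(q^\sigma,u)\ge1/4$.

Suppose instead that $d_{TV}(q,u)\le\delta$. Let $\Delta_i=\sum_B|q^\sigma(B)-u(B)|$, the sum being over dyadic cubes of side $2^i$. Matching mass successively inside these cubes gives
$$\mathcal T_2(q^\sigma,u)\le C\sum_{i\ge0}4^i\Delta_i.$$
Since $b_k\le\frac12$, a single cube contains $\Gamma$ when $4^i>1/\varepsilon$, and then $\Delta_i=0$. Otherwise $\lceil M_k2^{-i}\rceil\le2\varepsilon^{-b_k}4^{-ib_k}$, so at most $CN4^{-i\theta}$ cubes meet $\Gamma$. By (11) and the Cauchy–Schwarz inequality, $\mathbb E\Delta_i\le C2^{-i\theta}$. Also $\Delta_i\le2\delta$. As $\theta>2$,
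$$\mathbb E\,\mathcal T_2(q^\sigma,u)\le C\sum_{i\ge0}4^i\min(\delta,2^{-i\theta})\le C\delta^{1-2/\theta}.$$

Fix $\delta$ small and take $n$ large. With probability at least $0.9$, the difference $\mathcal T_2(P^\sigma,Q)-\tau_0$ is at most $\varepsilon/16$ in the near case, and at least $3\varepsilon/16$ in the far case. An estimator with maximal risk at most $\varepsilon/200$, thresholded at $\tau_0+\varepsilon/8$, would give a test with both errors at most $0.18$. This contradicts the testing bound.

*Part 3.* For $l\ge1$ take the grid $\Gamma_l$ with $\varepsilon_l\asymp2^{-l/\theta}$ and $|\Gamma_l|\ge2^{l+1}$. Put
$$z_l=\frac{e_1}{2l},\qquad\rho_l=\frac1{16\sqrt d\,l^2},\qquad p_l=\frac6{\pi^2l^2}.$$
Let $P$ spread mass $p_l$ uniformly on $z_l+\rho_lx(\Gamma_l)$. Let $Q$ do the same on $z_l+\rho_ly(\Gamma_l)$.

For $l\ne l'$ we have $\|z_l-z_{l'}\|\ge4\sqrt d\max(\rho_l,\rho_{l'})$. Also $\|\Pi_\kappa e_1\|=1$ and $\|\Pi_\kappa\|\le\sqrt d$. So the inequality $\|z\|\le C\|\Pi_\kappa z\|$ extends to all differences of points of $\operatorname{supp}P$. The same holds for $\operatorname{supp}Q$ and $\Pi_\lambda$. Both supports therefore lie on Lipschitz graphs.

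Let $F=\rho_l^2f$ and $G=\rho_l^2g$ on the $l$-th copies. Then $\|x-y\|^2-F(x)-G(y)$ vanishes on corresponding atoms. For every other pair of atoms with $y$ in the $l$-th copy, it is at least $\rho_l^2\varepsilon_l$. This follows from (10) within a copy, and from the separation of the centers between copies.

With $l=\lceil\log_2n\rceil$, the sample misses at least half of the $l$-th copy. Hence
$$\mathcal T_2(P_n,Q)-\mathcal T_2(P,Q)\ge\int F\,d(P_n-P)+\tfrac12p_l\rho_l^2\varepsilon_l,$$
which is the claim. ∎

*Proof of Theorem 3.1.* In case 1, Theorem 4.1 provides an exponent $\vartheta<2$. For $k\le2$ this follows from part 2 of that theorem and Lemma 2.1. For $k=3$ it follows from part 1, the table, and $\theta(3,3,3)=3/2$.

The entropy bound in the proof of Theorem 2.2 then makes $\mathcal F$ a $P$-Donsker class. Let $\mathcal H$ be the closure in $\mathcal C(K)$ of $\{\|\cdot\|^2-2\psi:\psi\in\mathcal F\}$. It is compact and Donsker. For every probability $\mu$ on $K$,
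$$\mathcal T_2(\mu,Q)=\max_{f\in\mathcal H}\Big(\int f\,d\mu+\int f^c\,dQ\Big),\qquad f^c(y)=\min_{x\in K}\{\|x-y\|^2-f(x)\}.$$
The maximum over a compact set is Hadamard directionally differentiable at a continuous function, tangentially to continuous functions. Its derivative is the maximum over the set of maximizers [3]. The delta method gives part 1.

The three triples in part 2 satisfy (3) and have $\theta=2$. Apply Theorems 2.2 and 2.3.

Every remaining triple $(k,l,d)$ dominates coordinatewise one of $(3,3,7)$, $(3,4,6)$ and $(4,4,5)$. Their exponents are $25/12$, $135/64$ and $13/6$, all larger than $2$. The pair in Theorem 2.3(3) therefore has the stated property. It keeps this property when embedded in a larger space, and a Lipschitz graph is contained in Lipschitz graphs of any larger dimension. ∎
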